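# Step-Size Conditions for Distributed Nonconvex Fixed Point Optimization, and Their Sharpness for Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka proposed an incremental and a broadcast algorithm for the variational inequality associated with a sum of nonconvex functions over the common fixed points of firmly nonexpansive mappings in $\mathbb R^N$. His theorems identify the limit as a solution provided the iterates happen to satisfy $\|x_{n+1}-x_n\|=o(\lambda_n)$. We replace this hypothesis by conditions on the step sizes $\lambda_n$, which we take nonincreasing, vanishing and nonsummable. The mappings need only be continuous and quasi-nonexpansive, with bounded fixed point sets, and each objective may be a $C^1$ function plus a convex function. Two moduli, which every such problem possesses, determine a sequence $\varepsilon_n\to0$. If $\sum\lambda_n\varepsilon_n^2<\infty$, every cluster point is a solution. If $\sum\lambda_n\varepsilon_n<\infty$ and the Kurdyka–Łojasiewicz property holds, the whole sequence converges to a solution. For Lipschitz gradients, the first condition is necessary in the worst case over quasi-nonexpansive mappings. For Lipschitz gradients and Hölder error bounds, the second is necessary even for firmly nonexpansive mappings in $\mathbb R^3$ and a quadratic objective.

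**Key words:** *nonmonotone variational inequality, fixed point set, incremental method, broadcast method, Kurdyka–Łojasiewicz property*

**Mathematics Subject Classification:** *47H09, 65K05, 90C26*

## 1 Introduction

### 1.1 Background

In network resource allocation, each user typically has a private objective and a private constraint set. Projecting onto that set may be expensive even when it is the fixed point set of an easily evaluated mapping. For nonconvex objectives, Iiduka [9] gave an incremental and a broadcast method that use only these mappings and the users' gradients.

Theorems 2.3 and 3.2 of [9] show that, with summable step sizes, both methods converge to a feasible point. That point is shown to be stationary under the further hypothesis $\|x_{n+1}-x_n\|=o(\lambda_n)$. This hypothesis concerns the output of the method, and summable steps cannot enforce it (see Theorem 4.1).

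Later work has concentrated on stationarity measures. Iiduka and Sakai [10] analyzed a stochastic method with quasi-nonexpansive constraints. Samadi and Yousefian [17] obtained rates for a two-loop method over the weakly sharp solution set of a monotone variational inequality. When the feasible set consists of the minimizers of a convex function, see Samadi, Burbano and Yousefian [16] and the single-loop method of Merchav and Sabach [13], whose stationarity rates concern a selected iterate. To our knowledge, these results give neither convergence of the whole sequence to one stationary point nor necessary step-size conditions.

Without fixed point constraints, convergence of the whole sequence with diminishing steps is known under Łojasiewicz-type hypotheses [11, 12, 14, 18]. The framework of [14] requires approximate descent of a Lipschitz smooth function and a bound on the displacement in terms of its gradient. Neither is directly available here, because the iterates are infeasible and the mappings can move them along the boundary of the feasible set.

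### 1.2 Main problem

Let $I:=\{1,\dots,K\}$ be the set of users.

**Assumption 1.1.** For each $i\in I$:

- **(A1)** $X^{(i)}\subset\mathbb R^N$ is compact and convex.
- **(A2)** $T^{(i)}\colon\mathbb R^N\to\mathbb R^N$ is continuous and quasi-nonexpansive, that is, $\|T^{(i)}(x)-y\|\le\|x-y\|$ for all $x$ and all $y\in\operatorname{Fix}(T^{(i)})$. Moreover, $\operatorname{Fix}(T^{(i)})\subset X^{(i)}$ and $C:=\bigcap_i\operatorname{Fix}(T^{(i)})\ne\emptyset$.
- **(A3)** $f^{(i)}=f^{(i)}_s+f^{(i)}_c$, where $f_s^{(i)}\colon\mathbb R^N\to\mathbb R$ is continuously differentiable and $f_c^{(i)}\colon\mathbb R^N\to\mathbb R$ is convex.

The setting of [9] is the case of firmly nonexpansive $T^{(i)}$ and $f_c^{(i)}=0$. The sets $C$ and $X:=\operatorname{conv}\bigcup_iX^{(i)}$ are compact and convex. Put $f:=\sum_if^{(i)}$, $\partial f^{(i)}:=\nabla f_s^{(i)}+\partial f_c^{(i)}$ and $\partial f:=\sum_i\partial f^{(i)}$.

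**Problem 1.1.** Find a point of
$$S:=\{x\in C:\ \text{some } v\in\partial f(x)\text{ satisfies }\langle v,y-x\rangle\ge0\text{ for all }y\in C\}.$$

Thus $S$ is the zero set of the lower semicontinuous function $\Delta(x):=\operatorname{dist}(0,\partial f(x)+N_C(x))$ on $C$, where $N_C$ is the normal cone.

The problem has the *Kurdyka–Łojasiewicz (KL) property* if each $\bar x\in S$ admits $\eta>0$ and a continuous concave $\psi\colon[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with $\psi'$ continuous and positive on $(0,\eta)$, such that
$$\psi'(f(x)-f(\bar x))\,\Delta(x)\ge1\tag{1.1}$$
whenever $x\in C$, $\|x-\bar x\|<\eta$ and $0<f(x)-f(\bar x)<\eta$. It has *exponent* $\theta$ at $\bar x$ if $\psi(t)$ can be taken proportional to $t^{1-\theta}$.

We measure infeasibility by
$$R(x):=\sum_{i\in I}\inf_{z\in\mathbb R^N}\big(\|x-z\|+\|z-T^{(i)}(z)\|\big).$$
This function is Lipschitz and vanishes exactly on $C$. For firmly nonexpansive mappings it equals $\sum_i\|x-T^{(i)}(x)\|$, because $\mathrm{Id}-T^{(i)}$ is then nonexpansive.

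**Definition 1.1.** Let $\phi,\mu\colon[0,\infty)\to[0,\infty)$ be continuous and vanish exactly at $0$, with $\phi$ convex and $\mu$ concave. They are *moduli* of the problem if, for some $L>0$,
$$\phi(\operatorname{dist}(x,C))\le LR(x),\qquad\|\nabla f_s^{(i)}(x)-\nabla f_s^{(i)}(x')\|\le L\mu(\|x-x'\|)\qquad(x,x'\in X,\ i\in I).$$

Moduli always exist. By compactness, $m(t):=\inf(\{1\}\cup\{R(x):x\in X,\ \operatorname{dist}(x,C)\ge t\})$ is positive for $t>0$. It is also nondecreasing, so $\phi(t):=\int_0^tm$ works. For $\mu$, add $t$ to the least concave majorant of a common modulus of continuity of the gradients on $X$. The case $\phi(t)=t^p$ is a Hölder error bound of the kind studied in [5].

Given step sizes $\lambda_n>0$, define positive numbers $\delta_n,\rho_n,\varepsilon_n$ by
$$\phi(\delta_n)^2=\lambda_n\delta_n,\qquad\rho_n\mu(\rho_n)=\delta_n,\qquad\varepsilon_n:=\mu(\rho_n).\tag{1.2}$$
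Both $\phi(t)^2/t$ and $t\mu(t)$ increase strictly from $0$ to $\infty$. Hence these numbers are well defined, are nondecreasing functions of $\lambda_n$, and tend to $0$ with it. They do not involve $L$. For $\phi(t)=t^p$ and $\mu(t)=t^\nu$, with $p\ge1$ and $0<\nu\le1$,
$$\varepsilon_n=\lambda_n^\sigma,\qquad\sigma:=\frac{\nu}{(1+\nu)(2p-1)}.\tag{1.3}$$

### 1.3 Main objective and contributions of the paper

Our aim is to determine which step sizes make the two algorithms of [9] solve Problem 1.1. Sections 2 and 3 treat nonincreasing, vanishing, nonsummable steps. They show that $\sum\lambda_n\varepsilon_n^2<\infty$ puts every cluster point in $S$, with no hypothesis on the data beyond Assumption 1.1. Under the KL property, $\sum\lambda_n\varepsilon_n<\infty$ gives convergence to one point of $S$. Summability conditions tied to the geometry of the constraint have a precedent in convex hierarchical minimization [2].

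Section 4 proves converses for $\mu(t)=t$. For Lipschitz gradients, $\phi(t)=t^p$ and $\lambda_n=\lambda_0(n+1)^{-a}$, the results give the following classification.

| Range of $a$ | Behavior of either algorithm |
|---|---|
| $a>1$ | The limit can lie outside $S$. |
| $\frac{4p-2}{4p-1}<a\le1$ | All cluster points lie in $S$. Under KL, the sequence converges. |
| $\frac{2p-1}{2p}<a\le\frac{4p-2}{4p-1}$ | All cluster points lie in $S$, but convergence can fail even under KL. |
| $0<a\le\frac{2p-1}{2p}$ | A cluster point can lie outside $S$. |

The example for the first and third rows uses firmly nonexpansive mappings. The example for the last row uses a quasi-nonexpansive mapping. Section 5 lists what remains open.

## 2 Incremental Method and Its Convergence Analysis

Given a point $u_n^{(i)}$, user $i$ chooses $v_n^{(i)}\in\partial f^{(i)}(u_n^{(i)})$ and computes
$$\begin{aligned}d_n^{(i)}&:=-v_n^{(i)}+\beta_nd_{n-1}^{(i)},&y_n^{(i)}&:=T^{(i)}\big(u_n^{(i)}+\lambda_nd_n^{(i)}\big),\\ w_n^{(i)}&:=\alpha_nu_n^{(i)}+(1-\alpha_n)y_n^{(i)},&x_n^{(i)}&:=P_{X^{(i)}}\big(w_n^{(i)}\big),\end{aligned}\tag{2.1}$$
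where $P$ denotes the metric projection. For smooth objectives, the following is Algorithm 2.1 of [9].

**Algorithm 2.1 (incremental).**

*Step 0.* Choose $x_0$ and $d_{-1}^{(i)}$ $(i\in I)$ in $\mathbb R^N$. Set $n:=0$.

*Step 1.* Put $x_n^{(0)}:=x_n$. For $i=1,\dots,K$, perform (2.1) with $u_n^{(i)}:=x_n^{(i-1)}$.

*Step 2.* Put $x_{n+1}:=x_n^{(K)}$, increase $n$ by one, and return to Step 1.

**Assumption 2.1.** The parameters $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n>0$ satisfy:

- **(C1)** $0<\liminf\alpha_n\le\limsup\alpha_n<1$.
- **(C2)** $(\lambda_n)$ is nonincreasing, $\lambda_n\to0$, and $\sum\lambda_n=\infty$.
- **(C3)** $\limsup\beta_n<1$.

Condition (C3) relaxes the requirement $\beta_n\to0$ in [9].

**Theorem 2.1.** *Let Assumptions 1.1 and 2.1 hold, and let $\phi,\mu$ be moduli of the problem. The sequences of Algorithm 2.1 satisfy the following.*

*(a) $\operatorname{dist}(x_n,C)\to0$ and $\|x_n^{(i)}-x_n\|\to0$ for all $i\in I$.*

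*(b) If $\sum\lambda_n\varepsilon_n^2<\infty$, then $(f(x_n))$ converges and every cluster point of $(x_n)$ belongs to $S$.*

*(c) If $\sum\lambda_n\varepsilon_n<\infty$ and the KL property holds, then $(x_n)$ and all $(x_n^{(i)})$ converge to one point $x^\star\in S$.*

*(d) In (c), suppose that $\phi(t)=t^p$, $\mu(t)=t^\nu$ and $\lambda_n=\lambda_0(n+1)^{-a}$ with $1/(1+\sigma)<a<1$. If the problem has exponent $\theta\in[1/2,1)$ at $x^\star$, then*
$$\|x_n-x^\star\|=O(n^{-r}),\qquad r:=\min\Big\{a(1+\sigma)-1,\ \frac{(1-a)(1-\theta)}{2\theta-1}\Big\},$$
*where the second entry is $+\infty$ for $\theta=1/2$.*

Every problem admits steps satisfying (C2) and both series conditions. Indeed, choose $1\ge l_k\downarrow0$ so that the value of $\varepsilon$ associated with $l_k$ is at most $2^{-k}$, and use $l_k$ for $\lceil1/l_k\rceil$ consecutive iterations. For a large class of problems, the moduli need not be known at all.

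**Corollary 2.2.** *Let Assumption 1.1, (C1) and (C3) hold, and let all $T^{(i)},f_s^{(i)},f_c^{(i)}$ have subanalytic graphs. For any $\lambda_0>0$, Algorithm 2.1 with $\lambda_n=\lambda_0/(n+1)$ converges to a point of $S$.*

*Proof.* The Łojasiewicz inequality states that continuous subanalytic functions $F,G$ on a compact subanalytic set, with $F^{-1}(0)\subset G^{-1}(0)$, satisfy $|G|^p\le L|F|$ for some $p\ge1$ and $L>0$. Take a closed ball containing $X$. For points of this ball, the infima defining $R$ can be restricted to a larger ball, so $R$ is subanalytic there. Apply the inequality to $R$ and $\operatorname{dist}(\cdot,C)$, and then to $\|x-x'\|$ and $\|\nabla f_s^{(i)}(x)-\nabla f_s^{(i)}(x')\|$. This gives power moduli, so $\sum\lambda_n\varepsilon_n<\infty$ by (1.3).

A subanalytic function that has closed domain and is continuous on it satisfies (1.1) at its critical points [3, Theorem 3.1]. Apply this to $f$ plus the indicator function of $C$, and use Theorem 2.1(c). □

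The corollary covers the bandwidth allocation problem of [9, Section 4], whose utilities are analytic and whose mappings are piecewise affine.

### 2.1 Proof of Theorem 2.1

We use a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [6]. We bound a nonquadratic remainder by a quadratic plus a constant, as in [7]. Time windows and the addition of an error tail to a Lyapunov function are familiar from [12, 14, 18].

Throughout, $y\in C$ is arbitrary and $n$ is sufficiently large. The letters $c,M$ denote positive constants, independent of $y$ and of the iteration indices, which may change from line to line.

**Step 1: one round.** Fix $n_0\ge1$ and $\beta\in(0,1)$ such that $\beta_n\le\beta$ and $\alpha_n(1-\alpha_n)\ge c$ for $n\ge n_0$. For $n\ge1$, the points $x_n$ and $u_n^{(i)}$ lie in $X$. Hence the $v_n^{(i)}$ are bounded, and so are the $d_n^{(i)}$.

The projection inequality, the identity for the squared norm of a convex combination, and (A2) give
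$$\begin{aligned}\|x_n^{(i)}-y\|^2\le{}&\|u_n^{(i)}-y\|^2+2(1-\alpha_n)\lambda_n\langle d_n^{(i)},u_n^{(i)}-y\rangle+M\lambda_n^2\\&-\alpha_n(1-\alpha_n)\|u_n^{(i)}-y_n^{(i)}\|^2-\|w_n^{(i)}-x_n^{(i)}\|^2.\end{aligned}\tag{2.2}$$
Put $r_n:=\sum_i(\|u_n^{(i)}-y_n^{(i)}\|+\|w_n^{(i)}-x_n^{(i)}\|)$. Then
$$\begin{gathered}\max\{\|u_n^{(i)}-x_n\|,\ \|x_n^{(i)}-x_n\|,\ \|x_{n+1}-x_n\|\}\le r_n,\\R(x_n)\le M(r_n+\lambda_n),\qquad r_n\le M(\operatorname{dist}(x_n,C)+\lambda_n).\end{gathered}\tag{2.3}$$
The first bound is the triangle inequality. For the second, take $z=u_n^{(i)}+\lambda_nd_n^{(i)}$ in the definition of $R$. The third holds because $u_n^{(i)},y_n^{(i)},w_n^{(i)},x_n^{(i)}$ all lie within $\operatorname{dist}(x_n,C)+M\lambda_n$ of $P_C(x_n)$.

Sum (2.2) over $i$ and replace $u_n^{(i)}$ by $x_n$ in the inner products. The replacement costs at most $M\lambda_nr_n$, which Young's inequality absorbs. With $\varkappa=1$ and some $c_0>0$, we obtain
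$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\varkappa(1-\alpha_n)\lambda_n\sum_i\langle d_n^{(i)},x_n-y\rangle-c_0r_n^2+M\lambda_n^2.\tag{2.4}$$

**Step 2: absorbing momentum and infeasibility.** Put
$$Q^{(i)}(x,y):=f^{(i)}(y)-f^{(i)}(x)+L\|x-y\|\mu(\|x-y\|).$$
For $x\in X$ and $v\in\partial f^{(i)}(x)$, we have $\langle v,y-x\rangle\le Q^{(i)}(x,y)$. Concavity of $\mu$ makes $t\mu(t)$ Lipschitz on bounded intervals. Thus $Q^{(i)}(\cdot,y)$ is Lipschitz on $X$, uniformly in $y$.

Define $b_{n_0}=s_{n_0}=1$, $b_{n+1}=1+\beta_{n+1}b_n$ and $s_{n+1}=\beta s_n+r_n$. Then $1\le b_n\le1/(1-\beta)$. We claim that, for a large constant $A$,
$$\langle d_n^{(i)},x_n-y\rangle\le b_nQ^{(i)}(x_n,y)+A(s_n+r_n)\qquad(n\ge n_0).\tag{2.5}$$
This holds at $n_0$ if $A$ is large. If it holds at $n$, then (2.1) and (2.3) give
$$\begin{aligned}\langle d_{n+1}^{(i)},x_{n+1}-y\rangle\le{}&Q^{(i)}(x_{n+1},y)+M_1r_{n+1}\\&+\beta_{n+1}\big[b_nQ^{(i)}(x_{n+1},y)+A(s_n+r_n)+M_1r_n\big],\end{aligned}$$
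with $M_1$ independent of $A$. Taking $A\ge M_1/(1-\beta)$ completes the induction.

Identify $\mathbb R^N$ with $\mathbb R^N\times\{0\}$, and set
$$\xi_n:=\Big(x_n,\sqrt{c_0(1-\beta)/2}\;s_n\Big),\qquad\pi_n:=P_C(x_n),\qquad D_n:=\|\xi_n-\pi_n\|=\operatorname{dist}(\xi_n,C).$$
Also put $\Omega(t):=KLt\mu(t)$ and $\gamma_n:=\varkappa(1-\alpha_n)b_n\lambda_n$, so that $c\lambda_n\le\gamma_n\le M\lambda_n$. The central estimate is
$$\|\xi_{n+1}-y\|^2\le\|\xi_n-y\|^2+2\gamma_n\big[f(y)-f(\pi_n)+\Omega(\|\pi_n-y\|)-D_n+M\delta_n\big].\tag{2.6}$$

To prove it, write $t=\operatorname{dist}(x_n,C)$. Combine (2.4) and (2.5) with
$$s_{n+1}^2\le\beta s_n^2+\frac{r_n^2}{1-\beta},\qquad\sum_iQ^{(i)}(x_n,y)\le\sum_iQ^{(i)}(\pi_n,y)-D_n+M(t+s_n).$$
This gives (2.6) with its term $2M\gamma_n\delta_n$ replaced by
$$M\lambda_n(t+s_n+r_n+\lambda_n)-c(r_n^2+s_n^2).$$
By Young's inequality, (2.3) and Definition 1.1, this remainder is at most $M\lambda_nt-c\phi(t)^2+M\lambda_n^2$.

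For $t\ge\delta_n$, convexity gives $\phi(t)^2\ge\lambda_nt^2/\delta_n$. Hence $M\lambda_nt-c\phi(t)^2$ is at most a constant times $\lambda_n\delta_n$, and the same is clear for $t<\delta_n$. Finally, $\lambda_n/\delta_n=(\phi(\delta_n)/\delta_n)^2$ is nonincreasing, so $\lambda_n\le M\delta_n$. This proves (2.6).

**Step 3: a slowly varying scale, and proof of (a).** The function $\tau(\rho):=\rho/(8KL\mu(\rho))$ is continuous and nondecreasing on $(0,\infty)$. Put $\bar\rho_{n_0}:=\rho_{n_0}$, and let $\bar\rho_{n+1}$ be the least $\rho\in[\rho_{n+1},\bar\rho_n]$ with $\tau(\rho)\ge\tau(\bar\rho_n)-\gamma_n/4$. The positive sequences $\tau_n:=\tau(\bar\rho_n)$ and $e_n:=\mu(\bar\rho_n)$ are nonincreasing, and
$$\tau_{n+1}\ge\tau_n-\gamma_n/4.\tag{2.7}$$

Equality holds in (2.7) whenever $\bar\rho_{n+1}\ne\rho_{n+1}$. Since $\lambda_{n+1}\le M\gamma_n$, the sum of $\lambda_n$ over the indices with $\bar\rho_n\ne\rho_n$ is finite. Consequently, $\bar\rho_n=\rho_n$ infinitely often, $e_n\to0$, and
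$$\sum\lambda_n\varepsilon_n^k<\infty\quad\Longrightarrow\quad\sum\gamma_ne_n^k<\infty\qquad(k=1,2).$$
We have $\delta_n\le\bar\rho_n\mu(\bar\rho_n)=8KL\tau_ne_n^2$. Considering $t\le\bar\rho_n$ and $t>\bar\rho_n$ separately, we therefore get
$$\Omega(t)\le\frac{t^2}{8\tau_n}+M\tau_ne_n^2\quad(t\ge0),\qquad\gamma_n+\delta_n\le M\tau_ne_n^2=o(\tau_n).\tag{2.8}$$

Fix $\kappa\in(0,1]$. By (2.8) and by (2.6) with $y=\pi_n$, for large $n$,
$$2\gamma_n\le\kappa\tau_n,\qquad D_{n+1}^2\le D_n^2-2\gamma_nD_n+\gamma_n\kappa\tau_n.$$
Let $m=\max\{D_n,\kappa\tau_n\}$. The maximum of $t^2-2\gamma_nt$ on $[0,m]$ is attained at $m$, so $D_{n+1}^2\le m^2-\gamma_nm\le(m-\gamma_n/2)^2$. By (2.7),
$$D_{n+1}-\kappa\tau_{n+1}\le\max\{D_n-\kappa\tau_n,0\}-\gamma_n/4.$$
Since $\sum\gamma_n=\infty$, eventually $D_n\le\kappa\tau_n$. Thus $D_n=o(\tau_n)$, and in particular $D_n\to0$. Together with (2.3), this proves (a).

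**Step 4: descent of the envelope.** Let $q_n$ attain the minimum in
$$E_n:=\min_{y\in C}\Big\{f(y)+\frac{\|\xi_n-y\|^2}{2\tau_n}\Big\}.$$
Put $g_n:=\|\xi_n-q_n\|/\tau_n$ and $G_n:=(g_n^2+e_n^2)^{1/2}$. The optimality condition $(x_n-q_n)/\tau_n\in\partial f(q_n)+N_C(q_n)$ gives $\Delta(q_n)\le g_n\le G_n$.

Since $D_n\le\tau_n$, we have $f(q_n)+\tau_ng_n^2/2=E_n\le f(\pi_n)+D_n$. Also $\|\pi_n-q_n\|\le\tau_ng_n$. Hence (2.6) with $y=q_n$ and (2.8) yield
$$\|\xi_{n+1}-q_n\|^2\le\tau_ng_n^2\big(\tau_n-\tfrac34\gamma_n\big)+M\gamma_n\tau_ne_n^2.$$
By (2.7), $(\tau_n-\frac34\gamma_n)/\tau_{n+1}\le1-\gamma_n/(2\tau_n)$ and $\tau_n\le2\tau_{n+1}$. Using $q_n$ as a candidate in $E_{n+1}$, we find a constant $M_2>0$ with
$$E_{n+1}\le E_n-\tfrac14\gamma_nG_n^2+M_2\gamma_ne_n^2.\tag{2.9}$$

**Step 5: displacement over a window.** Fix a large $n$, and put $a_k:=\|\xi_k-q_n\|^2$ for $k\ge n$. We have $\|\pi_k-q_n\|^2\le a_k$, so minimality of $q_n$ gives
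$$f(q_n)-f(\pi_k)\le\frac{\|\xi_n-\pi_k\|^2}{2\tau_n}\le\frac{a_n+a_k}{\tau_n}.$$
Apply (2.6) at index $k$ with $y=q_n$, and use $\delta_k\le\delta_n$ and (2.8) at index $n$. This gives
$$a_{k+1}\le a_k+M\frac{\gamma_k}{\tau_n}\big(a_k+\tau_n^2G_n^2\big).$$
Since $a_n\le\tau_n^2G_n^2$, iteration shows that $a_k\le M\tau_n^2G_n^2$ as long as $\sum_{l=n}^{k-1}\gamma_l\le8\tau_n$.

Partition the large indices into consecutive blocks $B_j$, with first elements $m_j$, so that
$$\ell_j:=\sum_{n\in B_j}\gamma_n\in[\tau_{m_j},2\tau_{m_j}].$$
This is possible because $\gamma_n\le\tau_n$ and $\sum\gamma_n=\infty$. Let $k_j$ minimize $G_n$ over $B_j$. By (2.7), $\tau_{m_j}/2\le\tau_{k_j}\le\ell_j$, so $\ell_j+\ell_{j+1}\le8\tau_{k_j}$. The preceding estimate therefore gives
$$\|x_n-x_{k_j}\|+\|x_{k_j}-q_{k_j}\|\le M\ell_jG_{k_j}\le M\sum_{k\in B_j}\gamma_kG_k\qquad(k_j\le n\le k_{j+1}).\tag{2.10}$$

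**Proof of (b).** Since $E_n\ge\min_Cf$, (2.9) shows that $E_n$ converges to some $f^\star$ and that
$$\sum_j\ell_jG_{k_j}^2\le\sum_n\gamma_nG_n^2<\infty.\tag{2.11}$$
The $\ell_j$ are bounded, so $\ell_jG_{k_j}\to0$. Moreover, $0\le E_{k_j}-f(q_{k_j})\le\ell_jG_{k_j}^2\to0$. By (2.10), $f(x_n)\to f^\star$, and $(x_n)$ and $(x_{k_j})$ have the same cluster points. These lie in $C$ by (a).

Suppose that a cluster point $\bar x$ is not in $S$. Choose $\eta>0$ so that $\Delta\ge\eta$ at all points of $C$ within $2\eta$ of $\bar x$. For large $j$, the inequality $\|x_{k_j}-\bar x\|\le\eta$ implies $G_{k_j}\ge\Delta(q_{k_j})\ge\eta$, and hence
$$\|x_{k_{j+1}}-x_{k_j}\|\le M\ell_jG_{k_j}^2/\eta.$$
Start from a sufficiently large $j$ with $\|x_{k_j}-\bar x\|\le\eta/2$. By (2.11) and induction, all later $x_{k_j}$ remain within $\eta$ of $\bar x$. Then $G_{k_j}\ge\eta$ for all large $j$, which contradicts (2.11) because $\sum\ell_j=\infty$.

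**Proof of (c).** Part (b) applies, so the cluster set $\Lambda$ is a compact subset of $S$ on which $f=f^\star$. On such a set the KL property is uniform [4, Lemma 6]: there is one pair $(\eta,\psi)$ for which (1.1) holds whenever $x\in C$, $\operatorname{dist}(x,\Lambda)<\eta$ and $0<f(x)-f^\star<\eta$.

Put $U_n:=M_2\sum_{k\ge n}\gamma_ke_k^2$ and
$$V_n:=E_n-f^\star+U_n=\big(f(q_n)-f^\star\big)+\tfrac12\tau_ng_n^2+U_n.$$
Then $V_n\to0$ and $V_n-V_{n+1}\ge\gamma_nG_n^2/4>0$, so $V_n>0$.

Define $h(t):=1/e_n$ for $U_{n+1}<t\le U_n$. This function is nonincreasing, and it is integrable near $0$ because
$$\int_0^{U_n}h=M_2\sum_{k\ge n}\gamma_ke_k<\infty.$$
For large $n$, one of three cases occurs.

1. If $U_n\ge V_n/3$, then $1/G_n\le h(U_n)\le h(V_n/3)$.
2. If $\tau_ng_n^2/2\ge V_n/3$, then $1/G_n\le MV_n^{-1/2}$.
3. Otherwise, $V_n/3<f(q_n)-f^\star\le V_n$ and $\|x_n-q_n\|^2\le\tau_nV_n$. Since $\operatorname{dist}(x_n,\Lambda)\to0$, the uniform KL inequality applies at $q_n$ and gives $1/G_n\le\psi'(V_n/3)$.

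Thus $1/G_n\le H(V_n)$, where $H(t):=h(t/3)+Mt^{-1/2}+\psi'(t/3)$ is nonincreasing and integrable near $0$. It follows that
$$\sum_{k\ge n}\gamma_kG_k\le4\sum_{k\ge n}H(V_k)(V_k-V_{k+1})\le4\int_0^{V_n}H<\infty.\tag{2.12}$$
By (2.10), $(x_n)$ is a Cauchy sequence. Parts (a) and (b) complete the proof of (c).

**Proof of (d).** Here $\tau(\rho_n)-\tau(\rho_{n+1})=O(1/n)=o(\gamma_n)$. Once $\bar\rho_n=\rho_n$ at a large index, this equality therefore persists, and $e_n=\lambda_n^\sigma$ from then on. Hence $U_n$ has order $n^{1-a-2a\sigma}$, and
$$h(t)\le Mt^{-\theta_0},\qquad\theta_0:=\frac{a\sigma}{a+2a\sigma-1}\in(\tfrac12,1).$$
Since $\Lambda=\{x^\star\}$, we may take $H(t)\le Mt^{-\vartheta}$ with $\vartheta:=\max\{\theta,\theta_0\}$. Then $V_{n+1}\le V_n-c\gamma_nV_n^{2\vartheta}$. Convexity of $t^{1-2\vartheta}$ gives $V_{n+1}^{1-2\vartheta}\ge V_n^{1-2\vartheta}+c\gamma_n$, so $V_n=O(n^{-(1-a)/(2\vartheta-1)})$.

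For $k_j\le n\le k_{j+1}$, (2.10) and (2.12) give $\|x_n-x^\star\|\le MV_{m_j}^{1-\vartheta}$. Also $m_j/n\to1$, because $(n-m_j)\lambda_n\le M$. The result follows from $(1-a)(1-\theta_0)/(2\theta_0-1)=a(1+\sigma)-1$. □

## 3 Broadcast Method and Its Convergence Analysis

In the second method all users work from the same point. Up to the indexing of the local iterates, it reduces to Algorithm 3.1 of [9] for smooth objectives and $d_{-1}^{(i)}=0$.

**Algorithm 3.1 (broadcast).**

*Step 0.* Choose $x_0$ and $d_{-1}^{(i)}$ $(i\in I)$ in $\mathbb R^N$. Set $n:=0$.

*Step 1.* Every user performs (2.1) with $u_n^{(i)}:=x_n$ and broadcasts $x_n^{(i)}$.

*Step 2.* Put $x_{n+1}:=\frac1K\sum_ix_n^{(i)}$, increase $n$ by one, and return to Step 1.

**Theorem 3.1.** *Theorem 2.1 and Corollary 2.2 hold for Algorithm 3.1 under the same hypotheses.*

### 3.1 Proof of Theorem 3.1

Again $x_n\in X$ for $n\ge1$, so the directions are bounded and (2.2) holds. Each $x_n^{(i)}$, and hence their average, is within $r_n$ of $x_n$. The other bounds in (2.3) follow as before. Averaging (2.2) over $i$ and using the convexity of $\|\cdot\|^2$ gives (2.4) with $\varkappa=1/K$. From Step 2 onward, Subsection 2.1 uses only this boundedness and (2.1), (2.3) and (2.4), so it applies unchanged. □

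## 4 Examples Showing the Necessity of the Step-Size Conditions

In this section, $K=2$, $\alpha_n=1/2$, $\beta_n=0$ and $\mu(t)=t$, so $\varepsilon_n=\sqrt{\delta_n}$. Put $\omega:=1/2$ for Algorithm 2.1 and $\omega:=1/4$ for Algorithm 3.1. The auxiliary notation of Subsection 2.1 is no longer in force.

**Theorem 4.1.** *For each $p\ge1$, there is an instance of Problem 1.1 in $\mathbb R^3$ with firmly nonexpansive mappings, a quadratic objective, the KL property and modulus $\phi(t)=t^p$, for which the following holds. Given any positive nonincreasing sequence $\lambda_n\to0$, either algorithm converges to a point of $S$ from every initial point if and only if*
$$\sum\lambda_n=\infty\qquad\text{and}\qquad\sum\lambda_n\varepsilon_n=\sum\lambda_n^{1+1/(4p-2)}<\infty.$$
*If the second series diverges, $(x_n)$ fails to converge from every initial point outside a fixed line. For integer $p$, the instance is semialgebraic.*

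Letting $p$ vary shows that $a=1$ is the only exponent $a>0$ for which $\lambda_n=\lambda_0(n+1)^{-a}$ works for all problems in Corollary 2.2.

**Theorem 4.2.** *There is a dimension $N$ with the following property. Let $\phi$ be as in Definition 1.1, and let $(\lambda_n)$ satisfy (C2) and $\sum\lambda_n\varepsilon_n^2=\sum\lambda_n\delta_n=\infty$. For either algorithm, there are an instance satisfying Assumption 1.1, with $f_c^{(i)}=0$ and moduli $\phi$ and $\mu(t)=t$, and an initial point for which $(x_n)$ has a cluster point outside $S$.*

### 4.1 Proof of Theorem 4.1

The construction uses a firmly nonexpansive mapping that rotates points while pulling them toward a disc.

**The instance.** Write $x=(\zeta,w)\in\mathbb C\times\mathbb R$. Put $q:=2p-1$, $\eta:=1/(5p)$, $s=s(\zeta):=\min\{\max\{|\zeta|-1,0\},1\}$, and
$$A(\zeta,w):=\big(s^q(1+\mathrm i\eta\sqrt s)\,\zeta,\ w-\eta s^p\big).$$
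The map $A$ is locally Lipschitz, and it is smooth off the cylinders $|\zeta|=1$ and $|\zeta|=2$. For $1<|\zeta|<2$, let $h_1,h_2,h_3$ be the radial, angular and vertical components of a vector $h$. Differentiation gives
$$\begin{aligned}\langle DA\,h,h\rangle={}&s^q(h_1^2+h_2^2)+q|\zeta|s^{q-1}h_1^2+h_3^2\\&+\eta(q+\tfrac12)|\zeta|s^{q-1/2}h_1h_2-\eta ps^{p-1}h_1h_3.\end{aligned}$$
Let $W:=s^{q-1}h_1^2+s^qh_2^2+h_3^2$. Since $q-1=2(p-1)$, both $s^{q-1/2}|h_1h_2|$ and $s^{p-1}|h_1h_3|$ are at most $W/2$. Hence $\langle DA\,h,h\rangle\ge W/2$. Since $s\le1$, we also have $\|DA\,h\|^2\le MW$.

In the other two regions, $A$ equals $(0,w)$ or $((1+\mathrm i\eta)\zeta,w-\eta)$. So there is $\kappa\in(0,1]$ with $\langle DA\,h,h\rangle\ge\kappa\|DA\,h\|^2$ off the cylinders. Integrate along segments that meet the cylinders finitely often, and use Jensen's inequality and continuity. This gives
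$$\langle A(x)-A(x'),x-x'\rangle\ge\kappa\|A(x)-A(x')\|^2\qquad(x,x'\in\mathbb R^3).$$
Therefore $T^{(1)}:=\mathrm{Id}-\kappa A$ is firmly nonexpansive.

Let $T^{(2)}$ be the projection onto $\{|\zeta|\le2,\ w=0\}$, and set
$$X^{(1)}=X^{(2)}:=\{|\zeta|\le2,\ |w|\le1\},\qquad f^{(1)}:=-|\zeta|^2/2,\qquad f^{(2)}:=0.$$
Then $C=\{|\zeta|\le1,\ w=0\}$, and $S$ consists of the center and the boundary circle of this disc. On $X$,
$$R(x)\ge\kappa|w-\eta s^p|+|w|\ge c\operatorname{dist}(x,C)^p.$$
The KL property holds because $f$ and $C$ are semialgebraic. Sufficiency of the two conditions now follows from Theorems 2.1 and 3.1.

**Necessity.** Put $s_n:=s((1+\lambda_n)\zeta_n)$. Whenever the projections do not alter the first coordinate,
$$\zeta_{n+1}=F_n\zeta_n,\qquad F_n:=1+\omega\lambda_n-\omega\kappa(1+\lambda_n)s_n^q(1+\mathrm i\eta\sqrt{s_n}).\tag{4.1}$$
If $\sum\lambda_n<\infty$, choose $0<|\zeta_0|<\frac12\prod_n(1+\lambda_n)^{-1}$. Then (4.1) holds with $s_n=0$ for all $n$, and $|\zeta_n|$ tends to a number in $(0,1)$. So $(x_n)$ does not converge to a solution.

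Now suppose that $\sum\lambda_n\varepsilon_n=\infty$, where $\varepsilon_n=\lambda_n^{1/(2q)}$, and let $\zeta_0\ne0$. Each round multiplies $\zeta_n$ by a number with positive real part, whether or not the projections act. Hence $\zeta_n\ne0$ for all $n$. Condition (C2) holds, so part (a) of the convergence theorems shows that $s_n\to0$ and that (4.1) holds for large $n$.

Assume that $(\zeta_n)$ converges. Its limit is nonzero, because for large $n$ the modulus increases whenever $|\zeta_n|\le1/2$. Thus the series of principal logarithms $\sum\log F_n$ converges. For large $n$,
$$\operatorname{Im}\log F_n\le-cs_n^{q+1/2},\qquad\operatorname{Re}\log F_n\ge c\lambda_n-Ms_n^q.$$
The first inequality gives $\sum s_n^{q+1/2}<\infty$. By Young's inequality,
$$M\varepsilon_ns_n^q\le\tfrac c2\varepsilon_n^{2q+1}+M's_n^{q+1/2}=\tfrac c2\lambda_n\varepsilon_n+M's_n^{q+1/2},$$
and therefore
$$\tfrac c2\lambda_n\varepsilon_n\le\varepsilon_n\operatorname{Re}\log F_n+M's_n^{q+1/2}.$$
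Since $(\varepsilon_n)$ is monotone and bounded, $\sum\varepsilon_n\operatorname{Re}\log F_n$ converges by Abel's test. Hence $\sum\lambda_n\varepsilon_n<\infty$, a contradiction. □

### 4.2 Proof of Theorem 4.2

We drive the iterates back and forth along a Whitney arc, that is, an arc of critical points on which a function is not constant. The construction of such arcs from Assouad's theorem is due to Hajłasz [8]. Failure of Sard's property was used to build counterexamples for subgradient methods in [15].

**Preliminaries.** By Assouad's theorem [1], $[-1,1]$ with the metric $|t-t'|^{1/2}$ has a bi-Lipschitz embedding into a Euclidean space. Composing with inverse stereographic projection gives such an embedding $\Gamma$ into the unit sphere of some $\mathbb R^m$. In particular, $|t-t'|\le M\|\Gamma(t)-\Gamma(t')\|^2$. This is the compatibility condition of Whitney's $C^{1,1}$ extension theorem for values $t$ and gradients $0$. So there is $h\colon\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that
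$$h(\Gamma(t))=t,\qquad\nabla h(\Gamma(t))=0\qquad(-1\le t\le1).$$
Below, $M$ depends only on $\Gamma$ and $h$, and $\eta>0$ is sufficiently small in terms of them.

Multiplying $\phi$ by a positive constant does not change the class of instances, and a constant factor in $\lambda_n$ can be absorbed into the objective. Replacing $(\phi,\lambda_n)$ by $(c\phi,c^2c'\lambda_n)$ with $0<c'\le1$ replaces $\delta_n$ by a number at least $c'\delta_n$, by convexity. This preserves $\sum\lambda_n\delta_n=\infty$. We may therefore assume that
$$\phi(t)\le t/4\quad(0\le t\le1),\qquad\delta_0\le\eta^2.$$
In particular, $\lambda_n\le\delta_n/16$.

**The instance.** Write $x=(\zeta,b,w)\in\mathbb R^m\times\mathbb R\times\mathbb R$, and let $B$ be the closed unit ball of $\mathbb R^m$. Put $\chi(\zeta):=\frac13\phi(\min\{\operatorname{dist}(\zeta,B),1\})$. We will construct a continuous $T\colon\mathbb R^m\to\mathbb R^m$ satisfying
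$$\|T(\zeta)-y\|^2+\chi(\zeta)^2\le\|\zeta-y\|^2\qquad(\zeta\in\mathbb R^m,\ y\in B).\tag{4.2}$$
Set $X^{(1)}=X^{(2)}:=2B\times[-1,1]^2$ and
$$T^{(1)}(x):=\big(T(\zeta),P_{[-1,1]}(b),\chi(\zeta)\big),\qquad f^{(1)}(x):=-\tfrac12\|\zeta\|^2+b\,h(\zeta)-\tfrac14b^2.$$
Let $T^{(2)}$ be the projection onto $2B\times[-1,1]\times\{0\}$, and let $f^{(2)}:=0$.

By (4.2), Assumption 1.1 holds with $C=B\times[-1,1]\times\{0\}$. Since $\chi$ is Lipschitz, $R(x)\ge c|w-\chi(\zeta)|+|w|$ on $X$. Since $\phi$ is Lipschitz on $[0,2]$, $\phi(\operatorname{dist}(x,C))$ is at most a constant times $\chi(\zeta)+|w|$ on $X$. Thus $\phi$ and $\mu(t)=t$ are moduli.

Start with $b_0=w_0=0$, and put $z_n:=(1+\lambda_n)\zeta_n-\lambda_nb_n\nabla h(\zeta_n)$. As long as $\zeta_n$ and $T(z_n)$ lie in $2B$, the algorithm reads
$$\begin{aligned}\zeta_{n+1}&=(1-\omega)\zeta_n+\omega T(z_n),\\b_{n+1}&=(1-\omega)b_n+\omega P_{[-1,1]}\big(b_n-\lambda_n(h(\zeta_n)-b_n/2)\big).\end{aligned}\tag{4.3}$$

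**The trajectory.** Partition the indices into consecutive blocks $B_j$, with first elements $m_j$, so that $\sum_{n\in B_j}\lambda_n\in[1,2]$. Put $a_j:=\delta_{m_{j+1}}/2$. Since $\sum_{n\in B_{j+1}}\lambda_n\delta_n\le4a_j$, we have $\sum a_j=\infty$. We can therefore choose numbers $t_j$ that sweep monotonically from $-1$ to $1$ and back infinitely often, with $|t_{j+1}-t_j|\le\eta^2a_{j+1}$.

For $m_j\le n\le m_{j+1}$, let $s_n$ move from $a_j$ to $a_{j+1}$, and let the unit vector $\theta_n$ move along a shortest spherical arc from $\Gamma(t_j)$ to $\Gamma(t_{j+1})$. Both move at constant speed in the time variable $\sum_{k<n}\lambda_k$. For $n\in B_j$,
$$\begin{gathered}a_{j+1}\le s_n\le\delta_n/2,\qquad0\le s_n-s_{n+1}\le\eta^2\lambda_n,\\\|\theta_n-\Gamma(t_j)\|\le M\eta\sqrt{s_n},\qquad\|\theta_{n+1}-\theta_n\|\le M\eta\lambda_n\sqrt{s_n}.\end{gathered}$$

Choose $\zeta_n$ successively so that $\|\zeta_n-(1+s_n)\theta_n\|<\eta\lambda_n\sqrt{s_n}$ and the $z_n$ are distinct, with $b_n$ defined by the second line of (4.3). This is possible because $b_n$ depends only on earlier choices and $\zeta\mapsto(1+\lambda_n)\zeta-\lambda_nb_n\nabla h(\zeta)$ is injective for small $\eta$. To realize this trajectory, we need
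$$T(z_n)=z_n':=\zeta_n+(\zeta_{n+1}-\zeta_n)/\omega.$$

**The mapping.** Since $\nabla h(\Gamma(t_j))=0$ and $s_n\le\eta\sqrt{s_n}$, we have $\|\nabla h(\zeta_n)\|\le M\eta\sqrt{s_n}$. Hence $z_n$ and $z_n'$ are within $M\eta\lambda_n\sqrt{s_n}$ of $\varrho_n\theta_n$ and $\varrho_n'\theta_n$, respectively, where
$$\varrho_n:=(1+\lambda_n)(1+s_n),\qquad\varrho_n':=1+s_n-\frac{s_n-s_{n+1}}\omega\in\Big[1+s_n-\frac{\lambda_n}2,\ 1+s_n\Big].$$
For $y\in B$,
$$\begin{aligned}\|\varrho_n\theta_n-y\|^2-\|\varrho_n'\theta_n-y\|^2&=(\varrho_n-\varrho_n')(\varrho_n+\varrho_n'-2\langle\theta_n,y\rangle)\\&\ge\lambda_n\big(2s_n+\lambda_n/2+\|\theta_n-y\|^2\big).\end{aligned}$$
Replacing the two points by $z_n$ and $z_n'$ changes the left side by at most
$$M\eta\lambda_n\sqrt{s_n}\,(\|\theta_n-y\|+s_n+\lambda_n)\le2M\eta\lambda_n\big(s_n+\lambda_n+\|\theta_n-y\|^2\big).$$
Moreover, $0<\operatorname{dist}(z_n,B)\le s_n+2\lambda_n\le\delta_n$, and $\phi(t)^2\le\lambda_nt$ for $t\le\delta_n$. For small $\eta$, we conclude that
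$$\|z_n-y\|^2-\|z_n'-y\|^2\ge\tfrac14\lambda_n(s_n+\lambda_n)>\tfrac19\lambda_n(s_n+2\lambda_n)\ge\chi(z_n)^2\qquad(y\in B).$$

The distinct points $z_n$ lie outside $B$ and accumulate only on $B$. We can thus surround them by pairwise disjoint closed balls outside $B$, with radii tending to $0$, such that the constant value $z_n'$ satisfies (4.2) on the $n$th ball. The map $P_B$ satisfies (4.2) everywhere.

Put $T:=P_B$ outside these balls. On the $n$th ball, let $T$ be a convex combination of $P_B$ and $z_n'$, with a continuous weight on $z_n'$ equal to $1$ at the center and $0$ on the boundary. Then (4.2) holds by convexity. The map $T$ is continuous off $B$ because the balls are locally finite there, and it is continuous at points of $B$ by (4.2). Finally, $\zeta_n,z_n'\in2B$, so the algorithm generates the prescribed trajectory.

**A cluster point outside $S$.** We have $\partial f/\partial b=h(\zeta)-b/2$. Thus every point of $S$ satisfies
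$$h(\zeta)=-1\Rightarrow b=1,\qquad h(\zeta)=1\Rightarrow b=-1,\qquad|b|<1\Rightarrow h(\zeta)=b/2.$$
Along the trajectory, $b_{n+1}-b_n\to0$ and $\max_{n\in B_j}|h(\zeta_n)-t_j|\to0$.

Suppose that all cluster points lie in $S$. During late upward sweeps of $(t_j)$, the coordinate $b_n$ then starts near $1$ and ends near $-1$. We can therefore choose indices $n<n'$ in each such sweep with $b_n\to1/2$ and $b_{n'}\to-1/2$. This forces $h(\zeta_n)\to1/4$ and $h(\zeta_{n'})\to-1/4$, which contradicts the monotonicity of $(t_j)$ during an upward sweep. □

## 5 Conclusion

For both algorithms of [9], the hypothesis $\|x_{n+1}-x_n\|=o(\lambda_n)$ can be replaced by conditions imposed in advance on nonincreasing, vanishing, nonsummable step sizes. One series condition makes every cluster point a solution. A stronger one gives convergence of the whole sequence under the KL property, and harmonic steps satisfy it for all subanalytic data.

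For Lipschitz gradients, the first condition is sharp among quasi-nonexpansive mappings, for every modulus $\phi$. The second is sharp among firmly nonexpansive mappings, for every Hölder modulus. We have not shown that the first condition is necessary within the firmly nonexpansive class, or that either is necessary for non-Lipschitz gradients.

## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983) 429–448.

[2] H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations* 248 (2010) 1315–1344.

[3] J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* 17 (2007) 1205–1223.

[4] J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.* 146 (2014) 459–494.

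[5] J.M. Borwein, G. Li and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.* 27 (2017) 1–33.

[6] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019) 207–239.

[7] O. Devolder, F. Glineur and Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Math. Program.* 146 (2014) 37–75.

[8] P. Hajłasz, Whitney's example by way of Assouad's embedding, *Proc. Amer. Math. Soc.* 131 (2003) 3463–3467.

[9] H. Iiduka, Distributed iterative methods for solving nonmonotone variational inequality over the intersection of fixed point sets of nonexpansive mappings, *Pac. J. Optim.* 10 (2014) 691–713.

[10] H. Iiduka and H. Sakai, Riemannian stochastic fixed point optimization algorithm, arXiv:2012.09346.

[11] L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.

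[12] X. Li, A. Milzarek and J. Qiu, Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, *SIAM J. Optim.* 33 (2023) 1092–1120.

[13] R. Merchav and S. Sabach, A first-order method for nonconvex simple bi-level optimization, arXiv:2611.39663.

[14] J. Qiu, B. Ma, X. Li and A. Milzarek, A KL-based analysis framework with applications to non-descent optimization methods, arXiv:2406.02273.

[15] R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, *Math. Oper. Res.* 47 (2022) 3184–3206.

[16] S. Samadi, D. Burbano and F. Yousefian, On iteratively regularized first-order methods for simple bilevel optimization, arXiv:2504.08079.

[17] S. Samadi and F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.

[18] V.B. Tadić, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, *Stochastic Process. Appl.* 125 (2015) 1715–1755.
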